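# The Coverage of Minimum-Length Forecast Regions with Many Pieces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A minimum-length forecast region is the shortest union of at most $k$ intervals to which an estimated forecast distribution assigns probability $\alpha$. This paper finds its actual coverage as $k$ grows, for the semiparametric estimator of Wu (2012). The main assumptions are rapid mixing and a Lipschitz, piecewise monotone forecast density. Let $T$ be the sample size and $n$ the effective sample size. (1) If $k$ grows at least like a power of $T$ and $k=o(n)$, the coverage shortfall is, apart from ordinary estimation error, asymptotic to a number given by two explicit equations. This number is an explicit multiple of $(k/n)^{2/3}$ for regular densities and of $(k/n)^{1/2}$ when the region must split a plateau, and its worst-case constant is identified. (2) Coverage is consistent if and only if $k=o(n)$. (3) The slope-ranking algorithm proposed as a shortcut for large $k$ has coverage tending to zero. (4) In the range of (1), the shortfall can be estimated and removed without density estimation or sample splitting.

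**key words** interval forecasting; minimum-volume sets; coverage; excess mass; truncated variation

## INTRODUCTION

Suppose that a forecaster wants a short region containing $Y_{t+h}$ with probability $\alpha$, given predictors $X_t=x$. If the forecast distribution may have several modes, the region should be allowed several pieces (Hyndman, 1995). Polonik and Yao (2000) search for the shortest union of at most $k$ intervals with estimated probability $\alpha$. Wu (2012) applies this search to a forecast distribution built from a point forecast and its kernel-weighted errors. Since the search is costly for large $k$, he also proposes an algorithm that ranks the slopes of the estimated distribution function and leaves the number of pieces free.

Extra pieces can be spent on accidental clusters of past errors. They then shorten the region without changing its nominal coverage. This paper asks how much actual coverage they cost.

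Existing theory gives asymptotics for a fixed class of sets and upper bounds for a growing one. For a single interval, see Grübel (1988) and Kim and Pollard (1990); Frey (2013) obtains the worst-case coverage for independent data. Fixed classes are treated by Einmahl and Mason (1992), Polonik (1997), Polonik and Yao (2000), Di Bucchianico et al. (2001) and Wu (2012, Theorem 2). For growing $k$, the best results known to me are uniform deviation bounds for independent data, of order $(k/n)^{1/2}$ (Gao et al., 2025; see also Scott and Nowak, 2006). Gao et al. restore coverage by sample splitting. Ohn (2026) gives minimax rates for conditional coverage and attains them with regions based on density estimates. These results do not determine the shortfall of the $k$-interval region.

The main theorem below gives that shortfall to first order, constant included, with dependent data and estimated model parameters. No margin condition is imposed, and the optimal population region need not be unique. For a Gaussian forecast distribution and $\alpha=0.9$ the leading term is about $1.18(k/n)^{2/3}$, so the uniform bound has the wrong order. The order $(k/n)^{1/2}$ is attained on plateaus, and the worst-case constant at $\alpha=0.9$ is about $0.955$.

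The proof treats the Lagrangian of the search as a truncated variation. Łochowski and Miłoś (2013, Fact 11) computed the growth rate of that functional for Brownian motion with constant drift, and their rate is, after scaling, the function $\psi$ used below. The work here is to carry it over to weighted residual measures with varying drift and then to solve the constrained problem.

The next section defines the regions. The third section states their coverage properties, and the fourth gives the correction. The fifth section concludes. All proofs are in the Appendix.

## MINIMUM-LENGTH FORECAST REGIONS

Fix $x\in\mathbb R^d$ and $\alpha\in(0,1)$. Let $H$ be the conditional law of $Y_{t+h}$ given $X_t=x$, with density $f$. The coverage of a region $M$ is $H(M)$. A *region* is a finite union of bounded intervals, possibly degenerate. Its length is $|M|$ and its number of components is $N(M)$.

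### Estimation

The point forecast model is $Y_{t+h}=g(X_t,\beta_0)+\varepsilon_{t+h}$, where $\beta_0$ is the limit of an estimator $\hat\beta$. The model may be misspecified. Put

$$\hat Y_t=g(x,\hat\beta)+Y_{t+h}-g(X_t,\hat\beta),\qquad v_t=(X_t-x)/b,\qquad t=1,\dots,T,$$

where $b$ is a bandwidth. For a kernel $K$, Wu's estimator of $H$ is

$$\hat H=\sum_t z_t\,\delta_{\hat Y_t},\qquad z_t=\frac{w_tK(v_t)}{\sum_s w_sK(v_s)}.$$

Following Hall et al. (1999), the $w_t$ maximize $\sum\log w_t$ subject to $\sum w_t=1$ and $\sum w_tv_tK(v_t)=0$. With $f_X$ the density of $X_t$, the effective sample size is

$$n=Tb^df_X(x)\Big/\int K^2 .$$

### Two constructions

The *search region* $\hat M_k=\hat M_k(\alpha)$ is any closed region solving

$$\text{minimize }|M|\quad\text{subject to}\quad \hat H(M)\ge\alpha,\quad N(M)\le k. \tag{1}$$

The optimal population length is $v(\alpha)=\inf\{|M|:H(M)\ge\alpha\}$.

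The *slope-ranking region* $\tilde M$ is built as follows. Order the $\hat Y_t$, carrying their weights along. Give the spacing $[\hat Y_{(i-1)},\hat Y_{(i)}]$ the weight $z_{(i)}$ and the slope $z_{(i)}/(\hat Y_{(i)}-\hat Y_{(i-1)})$, taken as infinite for a tie. Select spacings in decreasing order of slope until their total weight reaches $\alpha$, and take their union.

## THEORETICAL PROPERTIES

**Assumptions 1.** (Conditions on the series and the model) There is a ball $\mathcal X$ centred at $x$ for which the following hold.

1. $\{Y_{t+h},X_t\}$ is strictly stationary and absolutely regular, with mixing coefficients that decay faster than every power of the lag.
2. On $\mathcal X\times\mathbb R$, $(X_t,\varepsilon_{t+h})$ has a bounded Lipschitz density $f_{X,\varepsilon}$ with bounded second derivatives in its first argument. Its marginal $f_X$ has bounded second derivatives on $\mathcal X$, and $f_X(x)>0$.
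3. Uniformly in $t<s$, $P(\|X_t-x\|\le r,\|X_s-x\|\le r)\le Cr^{d+1}$ for all $r>0$, and the conditional density of $\varepsilon_{s+h}$ given $(X_t,X_s)$ is bounded when both lie in $\mathcal X$.
4. $g(x',\cdot)$ is Lipschitz uniformly in $x'\in\mathcal X$, and $\hat\beta-\beta_0=O_p(T^{-1/2})$.
5. The line can be cut into finitely many intervals on each of which $f$ is monotone, not necessarily strictly.

**Assumptions 2.** (Conditions on the smoothing)

1. $K$ is a symmetric density with $K(v)\le C\exp(-\|v\|^2/C)$.
2. $Tb^{d+4}=O(1)$, and $Tb^d\ge T^\delta$ for some $\delta>0$.

**Remarks 1.**

(a) The mixing and smoothness conditions are stronger than Wu's. On the other hand, $f$ may have flat parts, which his Assumption 3.3 excludes.

(b) Assumption 1.3 allows $X_t$ to consist of lags of $Y_t$. It then holds if the conditional density of $Y_t$ given its past is bounded. Assumptions 2 allow the Gaussian kernel and $b\asymp T^{-1/(d+4)}$.

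Define, by continuity at zero,

$$\psi(u)=\frac{u}{1-e^{-u}},\qquad \chi(u)=\left(\frac{u/2}{\sinh(u/2)}\right)^2 .$$

The derivative $\psi'$ increases from 0 to 1. Let $u_\alpha$ solve $\psi'(u_\alpha)=\alpha$. For $\lambda,\tau>0$ put

$$u(y)=\frac{f(y)-\lambda}{\lambda\tau},\qquad U=u(Y),\quad Y\sim H.$$

Determine $(\lambda,\tau)$ from

$$E\psi'(U)=\alpha,\qquad 2\tau^2E\chi(U)=k/n. \tag{2}$$

By Lemma 1 in the Appendix, the solution exists and is unique when $k/n$ is small. Set

$$D=\frac{k}{n\tau}=2\tau E\chi(U)=\left\{\frac{2k}{n}E\chi(U)\right\}^{1/2}. \tag{3}$$

Finally, let $M_\lambda=\{f>\lambda\}$ and $e_T=\hat H(M_\lambda)-H(M_\lambda)$.

**Theorem 1.** (Coverage of the search region) Suppose Assumptions 1 and 2 hold. There are constants $c,C,\kappa>0$ such that, for every sequence $k=k_T$ with $T^\delta\le k\le\kappa n$, with probability tending to one,

$$\big|\,\alpha-H(\hat M_k)-e_T-D\,\big|\le C(k/n)^cD. \tag{4}$$

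Moreover, $e_T=O_p(T^an^{-1/2})$ for every $a>0$.

Let $\lambda_0$ be the density level of the optimal population region, defined by $H(f>\lambda_0)\le\alpha\le H(f\ge\lambda_0)$.

**Corollary 1.** (Size of the shortfall) Under the conditions of Theorem 1, let $k/n\to0$.

(a) For some $c>0$ depending on $f$ and $\alpha$,

$$c(k/n)^{2/3}\le D\le\{2\chi(u_\alpha)\,k/n\}^{1/2}.$$

No smaller constant in the upper bound is valid for all $f$.

(b) Suppose $f=\lambda_0$ at finitely many points $y_i$, near each of which $f$ is continuously differentiable with $f'(y_i)\ne0$. With $S=\lambda_0^2\sum_i|f'(y_i)|^{-1}$,

$$D\sim\left(\frac{4\pi^2S}{3}\right)^{1/3}\left(\frac kn\right)^{2/3},\qquad \lambda_0\{v(\alpha)-|\hat M_k|\}=e_T+\{\tfrac34+o_p(1)\}D.$$

(c) Suppose $P_0=H(f=\lambda_0)>0$ and $\alpha=H(f>\lambda_0)+\varrho P_0$ with $0<\varrho<1$. Then, with $\psi'(u_\varrho)=\varrho$,

$$D\sim\{2P_0\,\chi(u_\varrho)\,k/n\}^{1/2}.$$

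**Remarks 2.**

(a) The term $e_T$ is the error of $\hat H$ on a nonrandom set with boundedly many endpoints, of the kind studied in Wu's Theorem 1. It is negligible beside $D$ once $k\ge n^{1/4+a}$ for some $a>0$.

(b) The point forecast model and the serial dependence do not enter $D$. A good model may reduce the smoothing bias in $e_T$, but to first order it does not reduce the cost of extra pieces.

(c) For a Gaussian $H$ with any variance and $\alpha=0.9$, $S\approx0.1254$ and $D\approx1.18(k/n)^{2/3}$. At one piece per hundred effective observations, this leading term is 5.5 percentage points.

(d) Informally, (2) describes a blurred highest-density region that includes $y$ with probability $\psi'(u(y))$ and whose pieces lie where $\chi(u(y))$ is appreciable. The proofs do not use this interpretation.

**Theorem 2.** (Number of pieces compatible with consistency) Suppose Assumptions 1 and 2 hold, and let $k=k_T\ge1$ be any sequence. Then $H(\hat M_k)\to\alpha$ in probability if and only if $k/(Tb^d)\to0$.

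**Theorem 3.** (Failure of slope ranking) Under Assumptions 1 and 2, $|\tilde M|=O_p(T^ab^d)$ for every $a>0$. Consequently $H(\tilde M)\to0$ in probability, for every nominal level $\alpha\in(0,1)$.

**Remarks 3.**

(a) About $Tb^d$ observations carry the weight, whereas all $T$ observations determine the spacings. The algorithm therefore credits spacings of length about $1/T$ with probability about $1/(Tb^d)$.

(b) Wu's reported simulations use the search with $k=1$ and are unaffected. His Theorem 2 requires finite bracketing numbers, and for unions of intervals this requires a bound on the number of pieces.

## COVERAGE CORRECTION

Equations (2) involve the unknown $f$. Their solution can nevertheless be recovered from the Lagrange multipliers of (1). Let $(\hat\lambda,\hat p)$ minimize, over $\lambda',p'\ge0$, the convex function

$$\Theta(\lambda',p')=\max_M\{\hat H(M)-\lambda'|M|-p'N(M)\}+\lambda'|\hat M_k|+p'k.$$

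The maximum is a penalized form of the excess mass of Müller and Sawitzki (1991), and $\hat p$ is the in-sample value of one more piece. Put $\hat D=2k\hat p$.

**Theorem 4.** (Estimating and removing the shortfall) Under the conditions of Theorem 1, and with constants as there, with probability tending to one,

$$|\hat D-D|\le C(k/n)^cD,\qquad \big|H\big(\hat M_k(\alpha+\hat D)\big)-\alpha+e_T\big|\le C(k/n)^cD.$$

**Remarks 4.**

(a) The correction needs no further tuning parameter and no knowledge of which case of Corollary 1 applies.

(b) The factor 2 recalls the slope heuristics of Birgé and Massart (2007). Here it multiplies the marginal gain from a piece, and the total gain is not linear in $k$.

## CONCLUSION

Under Assumptions 1 and 2, minimum-length forecast regions keep their nominal coverage exactly when the number of pieces is small relative to the effective sample size. When that number also grows at least like a power of $T$, its cost is given by (2) and (3) and can be removed from the data. Slope ranking loses all coverage in the limit.

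The paper does not give the shortfall constant for fixed $k$, or the exact limiting coverage when $k/n$ tends to a positive number. The results are asymptotic, and the finite-sample accuracy of the correction has not been studied.

## APPENDIX

The constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-A})$ for every $A$. All such bounds are uniform in the parameters involved, so they survive unions over polynomially many values.

Two standard tools are used. By Berbee's (1979) lemma, blocks of the series separated by $q$ periods can be replaced by independent copies. The probability of a discrepancy is at most the number of blocks times the mixing coefficient at lag $q$.

Next, let $R$ be a sum of at most $T$ independent nonnegative random measures on $\mathbb R$, each of mass at most $m$, with $ER$ atomless. Then, w.o.p., for all intervals $I$,

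$$|R(I)-ER(I)|\le(\log T)^2\{(m\,ER(I))^{1/2}+m\}. \tag{5}$$

To see this, cut the line into at most $T$ intervals of $ER$-mass at most $m$, apply Bernstein's inequality to unions of consecutive ones, and bracket $I$. If instead the $t$th measure is a function of $(X_t,Y_{t+h})$, coupling odd and even blocks of length $T^{a/2}$ gives (5) with $T^a$ in place of $(\log T)^2$, for any $a>0$. Call this version (5′).

Put $\phi(u)=\psi(-u)=u/(e^u-1)$. This function is positive, decreasing and strictly convex, and

$$\psi=u+\phi,\quad \chi=\phi\psi=\phi-u\phi'=\psi-u\psi'\le1,\quad \chi'=-u\psi'',\quad |(\log\phi)'|\le1.$$

For $u\ge0$ we have $\phi\le\chi\le(1+u)\phi$ and $\phi''\ge c\phi$. On $[-1,\infty)$ the first three derivatives of $\phi$ are $O(\phi)$.

### Proof of Theorem 1

Four lemmas are stated first. Their proofs follow that of the theorem.

**Lemma 1.** For small $k/n$, (2) has a unique solution. As $k/n\to0$, $\lambda\to\lambda_0>0$, and

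$$E\chi(U)\ge c\tau,\qquad (k/2n)^{1/2}\le\tau\le C(k/n)^{1/3},\qquad c\tau^2\le D\le2\tau .$$

Set

$$p=\frac1{2n\tau}=\frac D{2k},\qquad L=\log(1/\tau).$$

The symbols $\lesssim$ and $\tilde O$ hide a factor $CL^C$. Taking $\kappa$ small makes $\tau$ as small as required. Also $\tau\ge1/T$ for large $T$.

For a region $M$ define

$$\pi(M)=H(M)-H(M_\lambda),\quad \ell(M)=\int_{M\triangle M_\lambda}|f-\lambda|,\quad \xi(M)=\hat H(M)-H(M)-e_T.$$

Then

$$\lambda(|M|-|M_\lambda|)=\pi(M)+\ell(M). \tag{6}$$

Hence $\Lambda_0(M)=\xi(M)-\ell(M)-pN(M)$ differs from the Lagrangian $\hat H(M)-\lambda|M|-pN(M)$ by a term free of $M$. For $s\in\mathbb R^3$ let

$$\Psi(M)=(-\ell(M),\ \tau\pi(M),\ -pN(M)),\qquad \Lambda_s=\Lambda_0+s\cdot\Psi,\qquad \hat\Phi(s)=\sup_M\Lambda_s(M).$$

Let $\iota=1$ on $M_\lambda$ and $\iota=-1$ elsewhere, and define

$$\Phi(s)=\frac{\tau}{1+s_3}\int\phi\big((1+s_3)\{(1+s_1)|u|+s_2\iota\}\big)\,dH. \tag{7}$$

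**Lemma 2.** On $\|s\|_\infty\le1/L$, $\Phi$ and its derivatives up to order three are $\tilde O(D)$. With $\ell^*=\tau E\{|U|\,|\phi'(|U|)|\}$,

$$\Phi(0)=D/2-\ell^*\ge0,\qquad \nabla\Phi(0)=\big(-\ell^*,\ \tau\{\alpha-H(M_\lambda)\},\ -kp\big). \tag{8}$$

The Hessian $\Omega$ of $\Phi$ in $(s_2,s_3)$ at zero has smallest eigenvalue at least $cD/L^2$.

Fix $a\in(0,\delta/8]$ and put $\Delta=T^an^{-1/2}$. Call $t$ *active* if $\|v_t\|\le\log T$. For $\gamma=(\beta,l,\varsigma)$ let $H_\gamma=\sum_t\omega_t\delta_{Y_t(\beta)}$, where

$$Y_t(\beta)=g(x,\beta)+Y_{t+h}-g(X_t,\beta),\qquad \omega_t=\frac{(1+\varsigma)K(v_t)\,1(t\text{ active})}{Tb^df_X(x)\{1+l'v_tK(v_t)\}}.$$

Let $\Gamma$ be a $T^{-10}$-net, of polynomial size, of the set where $\|\beta-\beta_0\|\le\Delta$, $\|l\|^2\le\Delta$ and $|\varsigma|\le C\Delta$.

**Lemma 3.** Under Assumptions 1 and 2:

(a) For $\gamma\in\Gamma$, $0\le\omega_t\le C/n$. The measure $EH_\gamma$ has bounded mass and density $f+O(\Delta)$. The measure $E\sum\omega_t^2\delta_{Y_t(\beta)}$ has density $\{f+O(\Delta^{1/2})\}/n$.

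(b) With probability tending to one, some $H_\gamma$ with $\gamma\in\Gamma$ is obtained from $\hat H$ by changing the weights by at most $T^{-5}$ in total and moving the atoms by at most $T^{-5}$.

(c) With probability tending to one, $|\hat H(I)-H(I)|\le C\Delta(1+|I|)$ for all intervals $I$, and $\hat H(I)\le CT^a/n$ whenever $|I|\le1/n$.

**Lemma 4.** Under the conditions of Theorem 1, there is $c_1>0$ such that, with probability tending to one, $|\hat\Phi(s)-\Phi(s)|\lesssim\tau^{c_1}D$ for all $\|s\|_\infty\le1/L$.

Lemma 3(c) gives the bound on $e_T$. Work on the events in Lemmas 3 and 4, and put $\rho=\tau^{c_1/4}$. Since $k\ge T^\delta$ and $\tau\ge1/T$, we may decrease $c_1$ so that $\tau$, $1/k$, $\Delta/\tau$ and $T^a/(nD)$ are all $O(\rho^4)$. For later use, the proof treats $\hat M=\hat M_k(\alpha')$ simultaneously for all $\alpha'$ with $|\alpha'-\alpha|\le2D$.

*Step 1: near-maximizers.* Call $\hat\Phi(s)-\Lambda_s(M)$ the *gap* of $M$ at $s$. If $\|s\|\lesssim\rho$ and $\rho^2\le r\le\rho^{1/2}$, then

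$$\text{gap of }M\text{ at }s\ \lesssim r^2D\quad\Longrightarrow\quad\|\Psi(M)-\nabla\Phi(s)\|\lesssim rD. \tag{9}$$

This is the usual perturbation argument for convex functions. For every unit vector $e$,

$$\Lambda_s(M)+re\cdot\Psi(M)\le\hat\Phi(s+re)=\Phi(s)+re\cdot\nabla\Phi(s)+\tilde O(r^2D),$$

while $\Lambda_s(M)\ge\Phi(s)-\tilde O(r^2D)$.

*Step 2: two regions that bracket the level.* Define $s^\pm$ by $s_1^\pm=0$ and

$$\Omega\,(s_2^\pm,s_3^\pm)'=(\pm\rho^{3/2}D,\ \rho D)'.$$

By Lemma 2, $\|s^\pm\|\lesssim\rho$ and $\|s^+-s^-\|\lesssim\rho^{3/2}$. Choose $M^\pm$ with gap at most $\rho^4D$ at $s^\pm$. By (8), (9) and Taylor's formula,

$$\tau\{H(M^\pm)-\alpha\}=\pm\rho^{3/2}D+\tilde O(\rho^2D),\qquad \partial_3\Phi(s^\pm)=-kp+\rho D+\tilde O(\rho^2D).$$

Since $\Lambda_{s^\pm}(M^\pm)$ and $\Psi(M^\pm)$ are $\tilde O(D)$, so is $\xi(M^\pm)$. Thus $\tau\xi(M^\pm)$, $\tau e_T$ and $\tau(\alpha'-\alpha)$ are all $\tilde O(\rho^4D)$. It follows that $\hat H(M^-)<\alpha'<\hat H(M^+)$.

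The gap of $M^-$ at $s^+$ is

$$\Phi(s^+)-\Phi(s^-)-(s^+-s^-)\cdot\Psi(M^-)+\tilde O(\rho^4D)\lesssim\rho^3D,$$

by (9) at $s^-$ and Taylor's formula.

*Step 3: a feasible near-maximizer.* Let $M_y$ agree with $M^+$ on $(-\infty,y]$ and with $M^-$ on $(y,\infty)$. Let $M_y'$ be the opposite splice. Every term of $\Lambda_s$ except $N$ is additive, and the two cuts add at most two pieces. Hence

$$\Lambda_{s^+}(M_y)+\Lambda_{s^+}(M'_y)\ge\Lambda_{s^+}(M^+)+\Lambda_{s^+}(M^-)-4p.$$

Since $\Lambda_{s^+}(M_y')\le\hat\Phi(s^+)$, every $M_y$ has gap $\tilde O(\rho^3D)$ at $s^+$. By (9),

$$pN(M_y)=kp-\rho D+\tilde O(\rho^{3/2}D).$$

So $N(M_y)\le k$ and $p\{k-N(M_y)\}\lesssim\rho D$. Because $\|s^+\|\lesssim\rho$ and $\|\Psi(M_y)\|\lesssim D$, the gap of $M_y$ at zero is $\tilde O(\rho D)$.

As $y$ increases, $\hat H(M_y)$ passes from $\hat H(M^-)$ to $\hat H(M^+)$ in jumps of at most $CT^a/n$. Choose $y$ with $0\le\hat H(M_y)-\alpha'\le CT^a/n$. The closure of $M_y$ is feasible in (1) at level $\alpha'$, so $|\hat M|\le|M_y|$.

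*Step 4: conclusion.* Using $|\hat M|\le|M_y|$ and $N(\hat M)\le k$ in the Lagrangian gives

$$\Lambda_0(\hat M)\ge\Lambda_0(M_y)+\hat H(\hat M)-\hat H(M_y)-p\{k-N(M_y)\}\ge\hat\Phi(0)+\{\hat H(\hat M)-\alpha'\}-\tilde O(\rho D).$$

Therefore $\hat H(\hat M)-\alpha'$ and the gap of $\hat M$ at zero, both nonnegative, are $\tilde O(\rho D)$. By (9),

$$\Psi(\hat M)=\nabla\Phi(0)+\tilde O(\rho^{1/2}D). \tag{10}$$

Since $\xi=\Lambda_0+\ell+pN$, equation (8) gives

$$\xi(\hat M)=(D/2-\ell^*)+\ell^*+kp+\tilde O(\rho^{1/2}D)=D+\tilde O(\rho^{1/2}D).$$

Thus

$$\alpha'-H(\hat M_k(\alpha'))=e_T+D+\tilde O(\rho^{1/2}D). \tag{11}$$

Taking $\alpha'=\alpha$ and using $\tau\le C(k/n)^{1/3}$ proves (4). □

### Proof of Lemma 1

The density $f$ is Lipschitz and vanishes at infinity. Hence $f(Y)$ charges every open subinterval of $(0,\max f)$, and $\lambda_0$ is unique and positive.

For fixed $\tau$, $E\psi'(U)$ decreases strictly in $\lambda$ from 1 to $\psi'(-1/\tau)$. The first equation in (2) therefore has a solution exactly when $\psi'(-1/\tau)<\alpha$. That solution $\lambda(\tau)$ is unique and smooth. As $\tau\to0$ with $\lambda$ fixed, $E\psi'(U)\to H(f>\lambda)+\frac12H(f=\lambda)$. This limit exceeds $\alpha$ for $\lambda<\lambda_0$ and is below $\alpha$ for $\lambda>\lambda_0$. So $\lambda(\tau)\to\lambda_0$.

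Along the solution write $U=A(\tau)f(Y)-1/\tau$, so that $\dot U=\dot Af(Y)+\tau^{-2}$. Differentiating the first equation gives $E\psi''(U)\dot U=0$, whence $\dot A<0$. Thus $\dot U$ is a decreasing function of $U$ with $\psi''$-weighted mean zero, and

$$\frac{d}{d\tau}E\chi(U)=-E\{U\psi''(U)\dot U\}\ge0.$$

Consequently $\tau^2E\chi(U)$ increases strictly and continuously from zero. This proves existence and uniqueness, and shows that $\tau\to0$ with $k/n$.

The first equation forces $\max u\ge u_\alpha$, while $u\to-1/\tau$ at infinity. Since $u$ has Lipschitz constant $C/\tau$, the set $\{u_\alpha-1\le u\le u_\alpha\}$ has length at least $c\tau$, and $f\ge\lambda/2$ on it. Hence $c\tau\le E\chi(U)\le1$. The remaining bounds follow from (2) and (3). □

### Proof of Lemma 2

The argument of $\phi$ in (7) is at least $-1$. It equals $|u|+O(1)$ where $|u|\le4L$, and is at least $3|u|/4$ elsewhere. The integrand and its derivatives are therefore $\tilde O(\chi(u))$ on the first set and $\tilde O(\tau^3)$ on the second. This proves the first claim.

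Differentiate (7) at zero and use

$$\iota\phi'(|u|)=\psi'(u)-1(u>0),\qquad \phi(|u|)-|u|\phi'(|u|)=\chi(u).$$

Together with (2) and (3), this gives (8). A second differentiation gives the quadratic form of $\Omega$:

$$\tau E\{\psi''(U)(s_2+Us_3)^2\}+Ds_3^2.$$

If $|s_2|\le8L|s_3|$, the last term gives the required bound. Otherwise $(s_2+Us_3)^2\ge s_2^2/4$ on $|U|\le4L$. On that set $\psi''\ge c\chi/L$, and $\tau E\{\chi(U);|U|\le4L\}\ge D/4$. The bound follows. □

### Proof of Lemma 3

(a) Substitute $X_t=x+bv$. Replacing $\beta_0$ by $\beta$ shifts the second argument of $f_{X,\varepsilon}$ by $O(\Delta)$. Expand $f_{X,\varepsilon}$ in $bv$ and $\{1+l'vK(v)\}^{-1}$ in $l$. The first-order terms are odd in $v$ and integrate to zero. The remainder is $O(b^2+\|l\|^2+\Delta)=O(\Delta)$, since $b^2=O(n^{-1/2})$. The same expansion of $f_X$ gives total mass $1+O(\Delta)$. For squared weights, a zeroth-order expansion suffices. Truncation at $\|v\|=\log T$ contributes less than any power of $T$.

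(b) The multiplier is bounded as in Owen (1990). The vectors $\zeta_t=v_tK(v_t)$ are bounded. Apply (5′) to positive and negative parts. W.o.p.,

$$\Big\|\sum\zeta_t\Big\|\le Cn(b+T^{a/2}n^{-1/2}),\qquad \sum(e'\zeta_t)^2\ge cn\quad\text{for all unit vectors }e.$$

These bounds exclude $e'\zeta_t\ge0$ for all $t$. So the weights exist, and $Tw_t=(1+\hat l'\zeta_t)^{-1}$ for some $\hat l$. Writing $\hat l=\|\hat l\|e$, the constraint gives

$$e'\sum\zeta_t=\|\hat l\|\sum\frac{(e'\zeta_t)^2}{1+\hat l'\zeta_t}\ge\frac{cn\|\hat l\|}{1+C\|\hat l\|}.$$

Hence $\|\hat l\|^2\le\Delta$. Also $\|\hat\beta-\beta_0\|\le\Delta$ with probability tending to one.

By (a) and (5′), the total weight with $\varsigma=0$ is $1+O(\Delta)$ w.o.p. at every grid value of $l$, and so also at $\hat l$. Normalizing the weights therefore corresponds to some $\hat\varsigma=O(\Delta)$. Round $(\hat\beta,\hat l,\hat\varsigma)$ to $\Gamma$ and discard the negligible inactive weights.

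(c) Apply (5′) and (a) to every $H_\gamma$, and transfer the bounds to $\hat H$ by (b). □

### Proof of Lemma 4

Two further lemmas are needed. The first replaces the data by a Poisson process.

**Lemma 5.** Under the conditions of Theorem 1 there is $c_0\in(0,1/2]$ with the following property. For each $\gamma\in\Gamma$ one can construct a Poisson process of locations $y$ and weights $z\in[0,C/n]$ such that, with $\Pi=\sum z\delta_y$:

(a) $E\Pi$ has bounded mass, and $E\sum z^2\delta_y$ has density $\{f+O(\tau^{c_0})\}/n$.

(b) W.o.p., $R=(H_\gamma-EH_\gamma)-(\Pi-E\Pi)$ satisfies, for all disjoint intervals $I_1,\dots,I_m$,

$$\sum_i|R(I_i)|\le C\tau^{c_0}\Big(pm+\tau\sum_i|I_i|+D\Big).$$

The second evaluates a truncated variation. Take a Poisson process on $A\times[-\bar z,\bar z]$, where $A$ is an interval, with finite intensity $\nu_y(dz)\,dy$. Let $Z_0$ be $\sum z\delta_y$ minus its mean. For a bounded function $\mu$ and $r>0$ put

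$$V=\sup_{B\subset A}\Big\{Z_0(B)-\int_B\mu-rN(B)\Big\},$$

the supremum being over regions. For real $\theta$ let $G(w)=(e^{\theta w}-1-\theta w)/\theta^2$, read as $w^2/2$ when $\theta=0$. Let $\sigma(y)=\int G(z)\nu_y(dz)$. Note that $1/G'(w)=\phi(\theta w)/w$.

**Lemma 6.**

(a) If $\mu\ge\theta\sigma$, then $EV\le\int_A\sigma/G'(r)$.

(b) If $\mu\le\theta\sigma$ and $A$ is bounded, then $EV\ge\int_A\sigma/G'(r+2\bar z)-r$.

(c) If $EV<\infty$, then $P\{V>i(2EV+r+\bar z)\}\le2^{-i}$ for $i=1,2,\dots$.

Put $\eta=\tau^{c_1}$ with $c_1=\min(c_0/2,\delta/8)$. Then $\tau^{c_0}$, $L\tau$ and $\Delta/\tau$ are $O(\eta^2)$, and $\eta^3k\ge T^{\delta/2}$.

*Step 1: reduction to $\Pi$.* With $B=M\triangle M_\lambda$,

$$\Lambda_s(M)=-\int_B\iota\,d(\hat H-H)-\int_B\mu_s-(1+s_3)pN(M),\qquad \mu_s=(1+s_1)|f-\lambda|+s_2\tau f\iota.$$

The first two terms are bounded above by a constant, so only regions with $N(M)\le C/p\le CT$ matter. For such regions, lengthening every piece by $T^{-5}$ at both ends changes the nonrandom integrals by $O(T^{-4})$ and does not increase $N$. Also, for the $\gamma$ of Lemma 3(b), Lemma 3(c) gives $|\hat H(M_\lambda)-H_\gamma(M_\lambda)|\le CT^a/n$. Replacing $\hat H$ by this $H_\gamma$ therefore changes $\hat\Phi(s)$ by $O(T^a/n)=O(\eta D)$. It suffices to prove the bound w.o.p. for each fixed $\gamma\in\Gamma$.

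The sets $B\cap M_\lambda$ and $B\setminus M_\lambda$ have at most $N(M)+C$ pieces in all. By Lemmas 3(a) and 5(b), up to $O(\eta D)$ the functional lies between the two expressions

$$-\int_B\iota\,d(\Pi-E\Pi)-\int_B(\mu_s\pm C\eta\tau)-p_\pm N(M),\qquad p_\pm=(1+s_3\pm C\eta)p. \tag{12}$$

Rounding $s$ to a grid of mesh $T^{-2}$ is absorbed by enlarging $C$ in (12). So it also suffices to treat each fixed $s$ and each choice of sign.

*Step 2: cells.* By Assumption 1.5, the line can be cut into $O(L/\eta)$ intervals, called cells, on each of which $\iota$ is constant and one of the following holds:

- *near cell:* $|u|\le4L$, and $u$ varies by at most $\eta$;
- *far cell:* $|u|\ge4L$.

For any refinement into $J$ cells $A$,

$$\Big|N(M)-\sum_AN(B\cap A)\Big|\le2J.$$

Thus the supremum of (12) is $\sum_AV(A)+O(Jp)$. Here $V(A)$ is the variable of Lemma 6 with weights $-\iota z$, drift $\mu=\mu_s\pm C\eta\tau$ and price $r=p_\pm$. These variables are independent.

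*Step 3: means.* We have $\bar z=O(\tau p)$ and $1/(2n)=\tau p$. For $|\theta p|\le5L$, Lemma 5(a) gives

$$\sigma=\tau p\{f+O(\eta^2)\}\{1+O(L\tau)\}.$$

On a near cell, let $\vartheta$ be the value of $(1+s_1)|u|+s_2\iota$ at one of its points. Throughout the cell,

$$\mu=\lambda\tau\{\vartheta+O(\eta)\},\qquad \theta\sigma=\lambda\tau\{\theta p+O(\eta)\}.$$

Apply Lemma 6(a) with $\theta p=\vartheta-C'\eta$ and Lemma 6(b) with $\theta p=\vartheta+C'\eta$, for a large constant $C'$. Since $|(\log\phi)'|\le1$, every subinterval $A$ of a near cell satisfies

$$EV(A)=\{1+O(L\eta)\}\frac{\tau}{1+s_3}\int_A\phi\big((1+s_3)\{(1+s_1)|u|+s_2\iota\}\big)\,dH+O(p). \tag{13}$$

On far cells take $\theta p=3L$. There $\lambda\tau L\le|f-\lambda|/4$ and $f\le\lambda+|f-\lambda|$. For small $\tau$ this gives $\theta\sigma\le0.8|f-\lambda|\le\mu$. Also $\int_{\mathbb R}\sigma\le C\bar z\,E\Pi(\mathbb R)\le C\tau p$. By Lemma 6(a), the far cells contribute at most $CL\tau^4$ to $\sum EV(A)$, however they are subdivided. They contribute at most $CL\tau^4$ to (7) as well. Both amounts are $O(\eta D)$.

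*Step 4: concentration.* The upper bounds from Lemma 6(a) are integrals over the cells, and their sum is $\tilde O(D)$. Subdivide the cells so that each upper bound is at most $p/\eta$. This needs

$$J\lesssim1/\eta+\eta D/p\lesssim\eta k$$

cells. Then $Jp\lesssim\eta D$, and (13) yields $\sum EV(A)=\Phi(s)+\tilde O(\eta D)$.

By Lemma 6(c), each $V(A)$ is sub-exponential with scale $Cp/\eta$. Bernstein's inequality gives

$$P\Big\{\Big|\sum_A\big(V(A)-EV(A)\big)\Big|>\eta D\Big\}\le2\exp\{-c\min(\eta^4k^2/J,\ \eta^2k)\}.$$

This is smaller than every power of $T$, because $\eta^3k\ge T^{\delta/2}$ and $L\le\log T$. □

### Proof of Lemma 5

Let $a_0=\min\{\delta/6,\ 1/(7(d+4))\}$. Take

$$q=\lceil T^{a_0}\rceil\ \text{ if }\tau\ge T^{-a_0/4},\qquad q=\lceil T^{a_0/32}\rceil\ \text{ otherwise.}$$

Then $b\le Cq^{-7}$ and $n\ge q^5$. Cut the time axis alternately into long blocks of length $q^3$ and short blocks of length $q$. Write $H_\gamma=R_0+R_1+R_2$. The measure $R_0$ contains the first active observation of each long block, $R_1$ contains the other active observations of long blocks, and $R_2$ contains those of short blocks. By Berbee's lemma the long blocks may be taken independent, w.o.p. The same applies separately to the short blocks.

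Let $\varpi_j$ be the probability that long block $j$ has an active observation. When it has one, draw a Poisson variable with parameter $-\log(1-\varpi_j)$, conditioned to be positive. Add independent copies of the first active location–weight pair until the number of pairs equals that variable. The resulting pairs form a Poisson process, and $\Pi=R_0+R_3$, where $R_3$ consists of the added pairs. Block $j$ adds at most $\varpi_j^2$ pairs on average. The probability and expected contribution of adding more than $q^3$ pairs are smaller than any power of $T$.

Assumptions 1.2 and 1.3 give the following bounds, up to powers of $\log T$:

$$ER_1(I)\le Cq^3b\min(|I|,1),\quad ER_2(I)\le Cq^{-2}\min(|I|,1),\quad ER_3(I)\le Cq^3b^d\min(|I|,1).$$

For $R_1$, sum over the at most $Tq^3$ pairs $t<s$ in a common long block the probability that both are active and $Y_s(\beta)\in I$, and multiply by $C/n$. For $R_2$, short blocks contain a fraction $O(q^{-2})$ of the sample. For $R_3$, use $\varpi_j\le Cq^3(b\log T)^d$.

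The weights are $O(1/n)$, $\Delta\le\tau$, and $q^{-1/3}\le\tau^{a_0/96}$. These bounds and Lemma 3(a) therefore prove (a) with $c_0=a_0/96$.

A block contributes mass at most $Cq^3/n$ to $R_1$ or $R_3$, and at most $Cq/n$ to $R_2$. The measure $R$ is $R_1+R_2-R_3$ minus its mean. By (5), w.o.p. its total variation is at most $1/q$, and

$$|R(I)|\le q^{-1/3}(|I|/n)^{1/2}+q^4/n\quad\text{for all intervals }I.$$

If $\tau\ge T^{-a_0/4}$, the total variation bound proves (b), because $1/q\le\tau^4\le C\tau^2D$. Otherwise use the interval bound, together with

$$(|I|/n)^{1/2}=(2p\tau|I|)^{1/2}\le p+\tau|I|,\qquad q^4/n=2q^4\tau p\le C\tau^{1/2}p.\qquad\square$$

### Proof of Lemma 6

By monotone convergence, assume $A=(y_0,y_1]$ is bounded. Let $Z=Z_0-\mu\,dy$. The two-sided Skorokhod map (Kruk et al., 2007) provides nonnegative measures $\Xi_0,\Xi_1$ such that

$$W(y)=(Z+\Xi_0-\Xi_1)((y_0,y])\in[0,r].$$

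Here $\Xi_0$ is carried by $\{W=0\}$ and $\Xi_1$ by $\{W=r\}$. At a jump $z$, $W$ moves to the point of $[0,r]$ nearest to $W(y-)+z$.

First, $V=\Xi_1(A)$. This link between truncated variation and reflection is known (Łochowski and Ghomrasni, 2014), and the argument is short. Every interval satisfies $Z(I)\le r+\Xi_1(I)$, so $V\le\Xi_1(A)$. Conversely, consider each excursion of $W$ from zero that reaches $r$, counting left limits as visits. Take the interval from its start to its last visit to $r$. On it $Z(I)=r+\Xi_1(I)$. These finitely many disjoint intervals carry $\Xi_1$, which proves equality.

Since $V$ decreases in $\mu$, assume $\mu=\theta\sigma$ in (a) and (b). For every real $w$,

$$-\theta\sigma G'(w)+\int\{G(w+z)-G(w)-zG'(w)\}\nu_y(dz)=-\sigma(e^{\theta w}-1)+\sigma e^{\theta w}=\sigma.$$

Let $\tilde G$ be any translate of $G$. The change-of-variables formula for paths of finite variation gives

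$$E\tilde G(W(y_1))-\tilde G(0)=\int_A\sigma+E\int g_0\,d\Xi_0-E\int g_1\,d\Xi_1.$$

By the mean value theorem, $g_0$ takes values of $\tilde G'$ on $[-\bar z,0]$ and $g_1$ takes values of $\tilde G'$ on $[r,r+\bar z]$.

For $\tilde G=G$, the left side is nonnegative, $g_0\le0$ and $g_1\ge G'(r)$. This proves (a). For $\tilde G=G(\cdot+\bar z)$, the left side is at most $rG'(r+2\bar z)$, $g_0\ge0$ and $g_1\le G'(r+2\bar z)$. This proves (b).

For (c), write $V(I)$ for the same supremum over a subinterval $I$. Then $V(A)\le V((y_0,y])+V((y,y_1])+r$. The process $V((y_0,y])=\Xi_1((y_0,y])$ is nondecreasing with jumps at most $\bar z$. Stop it when it first exceeds a level $m\ge0$. By the strong Markov property and Markov's inequality, the supremum over the remaining interval exceeds $2EV$ with conditional probability at most $1/2$. Thus

$$P(V>m+2EV+r+\bar z)\le\tfrac12P(V>m).$$

Iteration proves (c). □

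### Proof of Corollary 1

(b) The variable $f(Y)$ has a continuous density near $\lambda_0$, equal to $S/\lambda_0$ at that point. Hence, for any bounded function $F$ with exponentially decaying tails,

$$EF(U)=\tau S\int F(u)\,du+o(\tau). \tag{14}$$

Now $\int_0^\infty\phi=\int_0^\infty u|\phi'(u)|\,du=\pi^2/6$, so $\int_{\mathbb R}\chi=2\pi^2/3$. Therefore

$$k/n\sim\tfrac43\pi^2S\tau^3,\qquad D\sim\tfrac43\pi^2S\tau^2,\qquad \ell^*\sim D/4.$$

This gives the formula for $D$.

The function $\psi'(u)-1(u>0)$ is odd away from zero. By (14) and (2), $\alpha-H(M_\lambda)=o(\tau)$, so $\lambda-\lambda_0=o(\tau)$. Thus $\ell(M_{\lambda_0})=O((\lambda-\lambda_0)^2)=o(D)$. Subtract (6) for $\hat M_k$ from (6) for $M_{\lambda_0}$, and use (4) and (10):

$$\lambda\{v(\alpha)-|\hat M_k|\}=\alpha-H(\hat M_k)-\ell(\hat M_k)+o(D)=e_T+\tfrac34D+o_p(D).$$

Replacing $\lambda$ by $\lambda_0$ costs $o_p(D)$, since $e_T=O_p(\tau)$.

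(c) Off the plateau, $U\to\pm\infty$ according to the sign of $f-\lambda_0$. On the plateau $U$ is constant, and the first equation in (2) forces that constant to converge to $u_\varrho$. So $E\chi(U)\to P_0\chi(u_\varrho)$. Now apply (3).

(a) The lower bound follows from $D=k/(n\tau)$ and Lemma 1. Convexity of $\psi$ gives

$$\chi(u)=\psi(u)-u\psi'(u)\le\psi(u_\alpha)-u_\alpha\psi'(u).$$

Taking expectations yields $E\chi(U)\le\chi(u_\alpha)$, and (3) gives the upper bound. By (c), trapezoidal densities with $P_0\uparrow1$ approach its constant. □

### Proof of Theorem 2

By passing to subsequences, it suffices to treat three cases.

Suppose $k\le n^{1/4}$, and work on the event in Lemma 3(c). A fixed long interval is feasible, so $|\hat M_k|\le C$. Then $|\hat H(\hat M_k)-H(\hat M_k)|\le Ck\Delta\to0$. Since $k$ atoms cannot carry mass $\alpha$, some piece has positive length. That piece can be shortened at the cost of at most one atom. Minimality therefore gives $\alpha\le\hat H(\hat M_k)\le\alpha+CT^a/n$, and coverage converges to $\alpha$.

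If $n^{1/4}<k=o(n)$, apply Theorem 1 with $\delta/5$ in place of $\delta$.

Finally, suppose $k\ge\kappa'n$ with $\kappa'>0$, which may be taken small. Let $\lambda$, $D$ and $e_T$ refer to $k'=\lfloor\kappa'n\rfloor$. Equation (6) implies $\lambda v(\alpha)\ge\lambda|M_\lambda|+\alpha-H(M_\lambda)$. By (6), (10), (11) and $\ell^*\le D/2$, with probability tending to one,

$$\lambda\{v(\alpha)-|\hat M_{k'}|\}\ge\alpha-H(\hat M_{k'})-\ell(\hat M_{k'})\ge e_T+D/4.$$

Here $D$ is bounded away from zero and $e_T=o_p(1)$. Thus $|\hat M_k|\le|\hat M_{k'}|\le v(\alpha)-c$ with probability tending to one. The largest $H$-mass of a set of length $v(\alpha)-c$ is attained and is strictly less than $\alpha$. □

### Proof of Theorem 3

The set $A=\{f\ge\lambda_0/2\}$ is a finite union of compact intervals, and $H(A)=\alpha+3\epsilon$ for some $\epsilon>0$. With probability tending to one, the following three statements hold.

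First, the active observations with $\hat Y_t\in A$ have total weight at least $\alpha+2\epsilon$, by Lemma 3(c).

Second, there are at most $T^{1+a}b^d$ active observations, by (5′).

Third, every spacing whose right endpoint lies in $A$ has length at most $2T^{a-1}$. To prove this, choose a fixed ball $\mathcal X'\subset\mathcal X$ about $x$ so that $f_{X,\varepsilon}(x',y-g(x,\beta_0))\ge c$ for $x'\in\mathcal X'$ and $y$ near $A$. An interval of length $T^{a-1}$ near $A$ then contains at least $cT^a$ points $Y_t(\beta)$ with $X_t\in\mathcal X'$ in expectation. By (5′) with exponent $a/4$, w.o.p. every such interval contains one, for every grid value of $\beta$. Rounding $\hat\beta$ to the grid gives the claim.

So some family of spacings has weight at least $\alpha+2\epsilon$ and total length at most $\ell_0=2T^{2a}b^d$. Its members with slope below $\epsilon/\ell_0$ have total weight at most $\epsilon$. The algorithm therefore stops before selecting any slope below $\epsilon/\ell_0$. The selected weights sum to at most one, so $|\tilde M|\le\ell_0/\epsilon$. Since $a$ is arbitrarily small, $f$ is bounded and $b^d=O(T^{-d/(d+4)})$, both claims follow. □

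### Proof of Theorem 4

Write $\lambda'=\lambda(1-\tau s_2)$, $p'=p(1+s_3)$ and $s=(-\tau s_2,s_2,s_3)$. By (6), up to a term free of $s$,

$$\Theta(\lambda',p')=\hat\Phi(s)-\tau s_2\{\pi(\hat M_k)+\ell(\hat M_k)\}+s_3kp.$$

By Lemma 4, (8) and (10), the right side equals

$$\Phi(s)-s\cdot\nabla\Phi(0)+\tilde O\big((\rho^4+\rho^{1/2}\|s\|)D\big).$$

On the circle $\|(s_2,s_3)\|=\rho^{1/3}$, Lemma 2 shows that this exceeds its value at zero by at least

$$c\rho^{2/3}D/L^2-\tilde O(\rho^{5/6}D)>0.$$

Since $\Theta$ is convex, it has a minimizer and every minimizer lies inside the circle. Therefore $|\hat D-D|\le\rho^{1/3}D$. Equation (11) holds simultaneously for all $|\alpha'-\alpha|\le2D$. Taking $\alpha'=\alpha+\hat D$ completes the proof. □
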